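# AN OBSTRUCTION TO UNIFORMLY ROBUST STABILIZATION BY DUAL LINEAR PROGRAMMING FEEDBACK IN LONG RUN AVERAGE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finlay, Gaitsgory, and Lebedev construct feedback controls from dual solutions of truncated linear programs. Assuming equicontinuity, they prove convergence on the optimal periodic orbit. We show that there is a general obstruction to extending this conclusion off the orbit. Let the test functions be polynomials, the state set a convex body, the system controllable outside a null set, and the optimal regimes interior, and let the minimizer defining the feedback be unique. Then either the optimal values converge exponentially in the degree, or, for every δ > 0, errors smaller than δ can drive the closed loop from the δ-neighborhood of the optimal set to that of the boundary. The latter happens for every optimal dual solution, on a set of degrees of positive upper density. The exponential threshold is sharp. For fully actuated planar problems with a regular unsaturated periodic optimum, equicontinuity near the orbit itself forces exponential convergence, and so it fails after a generic smooth perturbation of the cost by a total derivative.

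**Key words.** long run average optimal control, occupational measures, linear programming, duality, robust feedback, polynomial approximation

**AMS subject classifications.** 49N15, 49N20, 49N35, 41A10, 93D09

## 1. Introduction

Long run average problems of optimal control can be restated as linear programming problems (LPPs) over occupational measures and approximated by keeping finitely many constraints (see [4], [6]). Finlay, Gaitsgory, and Lebedev [4] proposed to obtain a feedback by inserting a solution of the truncated dual problem into the Hamiltonian. Their Theorem 7.1 shows that these feedbacks converge on the optimal periodic orbit, provided that they are equicontinuous near it (condition (7.5) of [4]). Gaitsgory and Manic [5, Proposition 4.1] obtained convergence of the closed loop trajectory over one period under a uniform Lipschitz hypothesis. Related positive results for finite horizons are in [7], [8].

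The algorithm of [4, section 7] uses the feedback in a neighborhood of the orbit. It is therefore natural to ask whether the feedbacks can converge there to a stabilizing control, and whether equicontinuity can be proved instead of assumed. A dual solution is only a subsolution of the Hamilton–Jacobi–Bellman equation, so a poorly chosen one may destabilize. One might still hope that a good choice is always available.

We show that, for controllable problems on convex sets with an interior optimum, *no* choice of optimal polynomial dual solutions has a stabilizing limit unless the optimal values converge exponentially. The reason is an inequality valid at each large degree d. If the feedback of degree d robustly confines the state to the interior, then raising the degree by a small fixed proportion improves the value only by an exponentially small amount. We know of no earlier negative result of this kind for the method.

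The closest antecedent is in approximation theory. Kadec [9] showed that, along a subsequence of degrees, the extreme points of the error of best polynomial approximation spread over the whole interval; see also Kroó and Saff [11]. Our main theorem is a multivariate and dynamical relative of these results, in which the velocities at the extreme points form paths reaching the boundary. Its proof uses trapping regions built from pseudo-orbits, as in Conley [3], and the divergence of a logarithmic integral, as in Beurling's gap theorems [10]. The notion of robustness is the usual one for measurement errors and disturbances [12].

Section 2 fixes the setting, and section 3 states the main results. Section 4 gives two broad cases in which convergence is not exponential. Section 5 contains three examples, one of which shows sharpness. The longer proofs are in sections 6 and 7.

## 2. Preliminaries: Linear programs and their feedbacks

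Consider the system
$$\dot y=f(u,y),\qquad u\in U,\quad y\in Y,$$
with running cost $g(u,y)$. Here $U\subset\mathbb R^n$ is compact, and $Y\subset\mathbb R^m$ is compact and convex with nonempty interior. The functions $f,g$ are continuous, and $f$ is $L$-Lipschitz in $y$. Admissible trajectories are those that stay in $Y$. We write $B(y,r)$ for an open ball and put
$$\mathcal A\phi(u,y)=\nabla\phi(y)^Tf(u,y),\qquad \|\phi\|=\max_Y|\phi|+\max_Y|\nabla\phi|.$$

Let $\Pi_d$ be either the polynomials of total degree at most $d$, or those of degree at most $d$ in each variable (the choice made in [4, section 8]). Let $W$ be the set of probability measures $\gamma$ on $U\times Y$ with $\int\mathcal A\phi\,d\gamma=0$ for all $\phi\in C^1$. Define $W_d$ in the same way with $\phi\in\Pi_d$. The limit LPP and its truncation are
$$G_*=\min_{\gamma\in W}\int g\,d\gamma,\qquad G_d=\min_{\gamma\in W_d}\int g\,d\gamma. \tag{2.1}$$
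The *optimal set* $\mathcal Y_*$ is the smallest closed set such that all solutions of the first problem are supported in $U\times\mathcal Y_*$. If the solution is unique and generated by a periodic pair, then $\mathcal Y_*$ is the optimal orbit.

**Assumption A.** There is $y^0\in Y$ such that, for almost every $y\in Y$, admissible trajectories lead from $y^0$ to $y$ and from $y$ to $y^0$.

**Assumption B.** $\mathcal Y_*\subset\operatorname{int}Y$.

We use two facts from [4]. First, for any compact state set,
$$G_*=\sup_{\psi\in C^1}\min_{U\times Y}(g+\mathcal A\psi), \tag{2.2}$$
where $G_*=+\infty$ if $W=\emptyset$ [4, Theorem 4.1]. Second, Assumption A implies that $\mathcal A\psi\le0$ only if $\psi$ is constant on $Y$. By [4, Theorems 5.2, 5.5, and 5.6], it follows that $G_d\uparrow G_*<\infty$ and
$$G_d=\max_{\psi\in\Pi_d}\min_{U\times Y}(g+\mathcal A\psi). \tag{2.3}$$

Let $\psi_d$ denote any solution of (2.3), normalized by $\psi_d(y^0)=0$. Let $\gamma_d$ be any solution of the second problem in (2.1), and let $\Theta_d$ be its support. Integration against $\gamma_d$ shows that
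$$g+\mathcal A\psi_d=G_d\quad\text{on }\Theta_d. \tag{2.4}$$

Statements about feedbacks need one more condition.

**Assumption C.** For all $p\in\mathbb R^m$ and $y\in Y$, the function $g(u,y)+p^Tf(u,y)$ has a unique minimizer $\hat u(p,y)$ in $U$.

This holds if $U$ is convex, $f$ is affine in $u$, and $g$ is strictly convex in $u$. The function $\hat u$ is continuous. The *dual feedback* is $u_d(y)=\hat u(\nabla\psi_d(y),y)$. By (2.4), every dual feedback satisfies
$$u_d(y)=u\qquad\text{for all }(u,y)\in\Theta_d. \tag{2.5}$$
In [4], problem (2.3) is also discretized on a grid of step $\Delta$, which gives feedbacks $u_{d,\Delta}$. By [4, Theorem 6.2], for fixed $d$ their uniform distance from the compact set of dual feedbacks tends to zero with $\Delta$.

We say that *convergence is exponential* if $G_*-G_d\le e^{-bd}$ for some $b>0$ and all large $d$. This includes finite termination.

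## 3. Paths from the optimal set to the boundary

A *δ-path over* $\Theta\subset U\times Y$ is a continuous curve $x:[0,T]\to\mathbb R^m$, $T\ge0$, made of finitely many linear pieces, such that on each piece
$$|x(t)-y|<\delta,\qquad|\dot x(t)-f(u,y)|<\delta$$
for some fixed $(u,y)\in\Theta$. A path is *outgoing* if it stays in $Y$, starts at distance less than $\delta$ from $\mathcal Y_*$, and ends at distance less than $\delta$ from $\partial Y$. It is *incoming* if the same holds with the endpoints exchanged.

**Theorem 3.1.** *Let Assumptions A and B hold. For every $\delta>0$ there are $c\in(0,1)$ and $d_0$ with the following property. If*
$$d_0\le d<D\le(1+c)d\qquad\text{and}\qquad G_D-G_d>e^{-cd}, \tag{3.1}$$
*then, for every solution $\gamma_d$, there are both an outgoing and an incoming δ-path over $\Theta_d$.*

The proof is given in section 6.

**Corollary 3.2.** *Let Assumptions A, B, and C hold, and suppose that convergence is not exponential. For every $\delta>0$, the following statements hold on a set of degrees $d$ of positive upper density.*

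(i) *There are outgoing and incoming δ-paths over $\Theta_d$.*

(ii) *For every dual feedback $u_d$, there are errors $|e(t)|,|w(t)|<\delta$ for which*
$$\dot x=f\big(u_d(x+e(t)),x\big)+w(t),\qquad x,\ x+e(t)\in Y, \tag{3.2}$$
*has a solution going from the δ-neighborhood of $\mathcal Y_*$ to the δ-neighborhood of $\partial Y$.*

(iii) *Statement* (ii) *also holds for all $u_{d,\Delta}$ with $\Delta$ small enough, depending on $d$ and $\delta$.*

*Proof.* Apply Theorem 3.1 with $\delta'=\delta/(2+L)$. We have $G_{j+1}-G_j>e^{-cj/2}$ for infinitely many $j$, since otherwise summation would give exponential convergence. For each large such $j$, (3.1) holds with $D=j+1$ and every $d\in[(j+1)/(1+c),\,j]$. This proves (i).

On a piece of an outgoing $\delta'$-path associated with $(u,y)$, put $e(t)=y-x(t)$. By (2.5), equation (3.2) holds with $|w|<(1+L)\delta'$. This proves (ii). The remaining margin $\delta'$ absorbs the grid error, which gives (iii). □

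**Corollary 3.3.** *Let Assumptions A, B, and C hold. Suppose that dual feedbacks $u_d$, one for each large $d$, converge uniformly near $\mathcal Y_*$ to a function $\bar u$, and that $\mathcal Y_*$ is uniformly asymptotically stable for $\dot y=f(\bar u(y),y)$. Then convergence is exponential.*

*Proof.* Fix $r_1>0$ so that the $3r_1$-neighborhood of $\mathcal Y_*$ lies in $Y$ and in the region of convergence. There are $r\in(0,r_1)$ and $T>0$ such that solutions of the limit system starting within $r$ of $\mathcal Y_*$ stay within $r_1$ and are within $r/2$ at time $T$.

By (2.5) and the Arzelà–Ascoli theorem, for small $\delta$ and large $d$ the same holds for δ-paths on $[0,T]$, with $2r_1$ and $r$ in place of $r_1$ and $r/2$. Iterating, no such path is outgoing. Now apply Corollary 3.2(i). □

Example 5.2 shows that exponential convergence is the strongest possible conclusion here. In the plane, the stability hypothesis can be dropped for fully actuated systems.

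**Theorem 3.4.** *Let $m=n=2$, let $U$ be convex, and let Assumption A hold. Let $f=f_0(y)+f_1(y)u$ and $g$ be smooth, with $g_{uu}$ positive definite. Suppose that the limit LPP has a unique solution, generated by a periodic pair $(u_*,y_*)$ such that*

- *$u_*$ is continuous with values in $\operatorname{int}U$;*
- *$\dot y_*\ne0$, and the orbit is a simple closed curve in $\operatorname{int}Y$;*
- *$f_1$ is invertible on the orbit.*

*If dual feedbacks $u_d$, one for each large $d$, are equicontinuous on a neighborhood of the orbit, then convergence is exponential.*

The proof is given in section 6. Condition (7.5) of [4] on an open set containing the orbit implies this equicontinuity hypothesis: for each $d$, let $\Delta\to0$ along a subsequence.

**Remark 3.5.** Corollary 3.2 excludes a robustness margin that is uniform in the degree. It does not assert that an individual unperturbed closed loop is unstable. Theorem 3.4 concerns neighborhoods of the whole orbit, whereas [4, Corollary 7.2] and [5] allow open sets covering almost all of it. Example 5.3 shows that these weaker hypotheses can fail too, and that the closed loop can fail without any perturbation.

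## 4. Problems in which convergence is not exponential

Replacing $g$ by $g+\mathcal A\varphi$ changes neither the long run average cost of any trajectory nor the solutions of the limit LPP. It does change the truncations.

**Proposition 4.1.** *Let Assumption A hold, and let some solution of the limit LPP be generated by a periodic pair with nonconstant trajectory. For a residual set of $\varphi\in C^\infty(\mathbb R^m)$, convergence for the cost $g+\mathcal A\varphi$ is not exponential.*

In the setting of Theorem 3.4, therefore, for generic $\varphi$ the equicontinuity condition of [4] fails on every neighborhood of the orbit, whichever dual solutions are chosen.

For polynomial data, exponential convergence is ruled out when the optimal control passes from an interior arc to a saturated one.

**Proposition 4.2.** *Let Assumptions A and B hold and let $U$ be convex. Let $f,g$ be polynomials, with $f$ affine in $u$ and $g_{uu}$ positive definite on $U\times Y$. Let some solution of the limit LPP be generated by a periodic pair $(u_*,y_*)$. Suppose that there are distinct real analytic functions $u^1,u^2:(-t_0,t_0)\to\mathbb R^n$ with*
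$$u_*=u^1\in\operatorname{int}U\ \text{ on }(-t_0,0),\qquad u_*=u^2\ \text{ on }(0,t_0).$$
*Then convergence is not exponential.*

Both propositions are proved in section 7.

## 5. Three examples

In this section $m=2$, $(r,\theta)$ are polar coordinates, and $J$ is the rotation by $\pi/2$.

**Example 5.1 (a stabilizing dual solution that the truncations miss).** Let $Y=[-2,2]^2$, $U=[-1,1]^2$, and $f=u_1Jy+u_2y$. Then $\dot\theta=u_1$ and $\dot r=u_2r$, so Assumption A holds. Put $v=\frac12+\frac14\cos\theta$ and
$$p(\theta)=\sqrt{2v}\ \text{ if }\cos\theta\le0,\qquad p(\theta)=v+\tfrac12\ \text{ otherwise}.$$
With $\bar p$ the mean of $p$, take the polynomial cost
$$g=\tfrac12|u|^2-\bar pu_1+\tfrac12+\tfrac18y_1(3-|y|^2)+(|y|^2-1)^2.$$
Its last three terms sum to
$$v+(r-1)^2\big[(r+1)^2-\tfrac18(r+2)\cos\theta\big]\ge v+\tfrac34(r-1)^2.$$
Hence, for $\Psi=\int_0^\theta(\bar p-p)+\frac18(r-1)^2$ and $0<r^2\le8$,
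$$g+\mathcal A\Psi\ge\big[\tfrac12u_1^2-pu_1+v\big]+\tfrac12\big(u_2+\tfrac14r(r-1)\big)^2+\tfrac12(r-1)^2,$$
with equality at $r=1$. The bracket is nonnegative and vanishes exactly at $u_1=\min(1,p)$.

For $0<r\le1/10$, both $g$ and $g+\mathcal A\Psi$ exceed $0.4$. Multiply the bounded function $\Psi$ by a cutoff $\zeta(\log r)\in[0,1]$ that vanishes near $r=0$ and equals one for $r\ge1/10$. If $|\zeta'|$ is small, positivity in this disc is preserved.

Thus $G_*=0$, and $\zeta\Psi$ attains the supremum in (2.2). The unique optimal measure is generated by the control $(\min(1,p),0)$ on the unit circle. Near the circle, the feedback of $\zeta\Psi$ is $(\min(1,p),-\frac14r(r-1))$, which stabilizes it exponentially.

The optimal control saturates at $\theta=3\pi/2$, so Proposition 4.2 and Corollary 3.2 apply. No sequence $(u_d)$ of dual feedbacks converges uniformly near the circle to this or any other stabilizing feedback. On the other hand, polynomial $C^1$ approximations of $\zeta\Psi$ are asymptotically optimal in (2.2), and their feedbacks do converge to the stabilizing one. The failure is caused by solving (2.3) to optimality.

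**Example 5.2 (the exponential threshold is sharp).** Use total degree. Identify $y$ with $z\in\mathbb C$ and put $s=|z|^2$. Let $Y=\{|z|\le2\}$, $U=[-1,1]$, and $\dot z=(i+u)z$. In all sums below, $k$ runs over $2,4,8,\dots$. Take the real analytic cost
$$g=\tfrac12u^2+17(s-1)^2+\mathcal A\varphi,\qquad\varphi=-\sum_k k^{-1}\operatorname{Im}(z/8)^k.$$
Assumptions A, B, and C hold, $G_*=0$, and the unique optimum is the unit circle with $u=0$.

Put $w_k=(s/64)^{k/2}\le4^{-k}$ and $E(s)=17(s-1)^2-\sum_{k>d}w_k$. For large $d$ we have $E''\ge32$ on $[0,4]$, and the minimizer $s_d$ of $E$ tends to $1$. Let
$$\psi=\sum_{k\le d}k^{-1}\operatorname{Im}(z/8)^k+\tfrac14(s-s_d)^2\in\Pi_d,\qquad \Sigma=\sum_{k>d}w_k\sin k\theta.$$
Then
$$g+\mathcal A\psi=E(s)+\sum_{k>d}w_k(1-\cos k\theta)+\tfrac12u^2+u\big(s(s-s_d)-\Sigma\big).$$
The last two terms sum to at least $-16(s-s_d)^2-\Sigma^2$. By the Cauchy–Schwarz inequality, $\Sigma^2\le\sum_{k>d}w_k(1-\cos k\theta)$. Therefore $g+\mathcal A\psi\ge E(s_d)$.

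Let $N\le2d$ be the least power of two exceeding $d$. Consider the uniform measure on the $N$ points $u=0$, $z=\sqrt{s_d}\,e^{2\pi ij/N}$. It belongs to $W_d$, because it integrates trigonometric polynomials of degree at most $d$ exactly. Its cost is $E(s_d)$. Hence $\psi$ solves (2.3), and
$$64^{-d}\le-E(1)\le G_*-G_d\le4^{-d}.$$
The feedbacks of $\psi$ converge uniformly to the projection of $-s(s-1)$ onto $U$, which stabilizes the circle. So the conclusion of Corollary 3.3 cannot be strengthened to superexponential convergence.

**Example 5.3 (failure on every open set, without noise).** This example lies outside our standing assumptions on $Y$ and controllability, but within those of [4]. Use total degree, and let $Y=\{1\le|y|^2\le3\}$ and $U=[-1,1]$. With $x=|y|^2-2$ and $w=|y|^2u$, take the polynomial data
$$f=Jy+\tfrac12x^2uy,\qquad g=\tfrac12w^2-xw+\tfrac18x^2.$$
Then $\dot\theta=1$ and $\dot x=x^2w$. Testing with $\frac12\log(x^2+\eta)$ and letting $\eta\downarrow0$ gives $\int xw\,d\gamma=0$ for $\gamma\in W$. So the unique optimum is the circle $x=0$ with $u=0$. The system is controllable on each side of this circle, and $g$ is strictly convex in $u$. Thus all hypotheses of [4, Theorem 7.1(i)] other than (7.5) hold.

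For $d\ge4$, put $l=2\lfloor d/4\rfloor$, and let $a>0$ solve $\sqrt{1+a^2}+la=2$. We use a weighted Chebyshev polynomial of Bernstein's type (see [1]):
$$2q(x)=\sqrt{1+a^2}\,x\cos(l\arcsin x)+a\sqrt{1-x^2}\,\sin(l\arcsin x).$$
It is odd, has degree at most $l+1$, and satisfies $q'(0)=1$. Moreover,
$$2q=\sqrt{x^2+a^2}\,\sin\Phi,\qquad\Phi=l\arcsin x+\arcsin\frac{x\sqrt{1+a^2}}{\sqrt{x^2+a^2}},\qquad\Phi'\ge l.$$
So $\sin\Phi$ alternates between $\pm1$ at $l+2$ nonzero points $-1=x_0<\dots<x_{l+1}=1$, with gaps at most $\pi/l$.

The radial function $\chi$ with $\chi'(x)=(x-q)/x^2$ belongs to $\Pi_d$, and
$$g+\mathcal A\chi=\tfrac12(w-q)^2+\tfrac18x^2-\tfrac12q^2\ge-a^2/8.$$
Equality holds on the circles $x=x_j$, $w=q(x_j)$. Distribute mass uniformly over the $j$th circle, with total proportional to
$$\Big(x_j^2\,q(x_j)\prod_{i\ne j}(x_j-x_i)\Big)^{-1}.$$
These numbers have one sign. The angular mean of any $\phi\in\Pi_d$ has degree at most $l+1$ in $x$, so the divided difference of its derivative at the $l+2$ nodes vanishes. Hence the normalized measure belongs to $W_d$ and is optimal.

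By (2.5), *every* dual feedback alternates in sign on these circles, with $|u_d|\ge|x_j|/6$. The feedbacks are therefore equicontinuous on no nonempty open subset of $Y$. Also, successive circles can be crossed only in opposite directions. Every unperturbed closed loop trajectory thus satisfies $|x(t)-x(0)|\le2\pi/l$ for as long as it stays in $Y$.

## 6. Proofs for section 3

We begin with three lemmas on polynomials.

**Lemma 6.1.** *Under Assumption A, for every $b>0$ there is $C_b$ such that $\|\psi_d\|\le C_be^{bd}$ for all $d$ and all normalized solutions of* (2.3).

*Proof.* We have $\mathcal A\psi_d\ge-2\max|g|$. Integrate this along the trajectories in Assumption A. It follows that the increasing closed sets
$$E_j=\{y\in Y:\ |\psi_d(y)|\le j\text{ for all }d\text{ and all }\psi_d\}$$
cover $Y$ up to a null set.

Let $P$ have total degree at most $k$, and let $E\subset Y$ have measure $(1-\eta^m)|Y|$. The Brudnyi–Ganzburg inequality [2] states that
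$$\max_Y|P|\le T_k\Big(\frac{1+\eta}{1-\eta}\Big)\sup_E|P|,$$
where $T_k$ is the Chebyshev polynomial. Taking $k=md$ and $E=E_j$ with $j$ large gives $\max_Y|\psi_d|\le je^{bd/2}$. Markov's inequality $\max_Y|\nabla P|\le C_Yk^2\max_Y|P|$ (see [13]) completes the proof. □

Translations preserve $\Pi_d$. We may therefore assume that $\bar B(0,r_0)\subset Y\subset\bar B(0,r_1)$ with $r_0>0$. Put $\vartheta=r_0/(2r_1)$ and $P_a(y)=P((1-a)y)$. The next lemma says that contracting the argument allows the degree to be lowered.

**Lemma 6.2.** *Let $0<a\le1$, $P\in\Pi_D$, and $k=\lfloor\vartheta aD/24\rfloor$. There is $q\in\Pi_{D-k}$ with*
$$\|q-P_a\|\le2^me^{-\vartheta aD/8}\|P\|.$$

*Proof.* We may assume $k\ge1$. Put $\eta=\vartheta a$ and $t_j=1+\eta(1+j/k)$ for $1\le j\le k$. Let $w_j$ be the values at $1$ of the Lagrange basis polynomials for these nodes. Then
$$\sum_j|w_j|\le\sum_j\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(4k)^{k-1}}{(k-1)!}\le e^{3k}.$$
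The numbers $b_j=w_jt_j^{-(D-k+1)}$ therefore satisfy
$$\sum_jb_jt_j^l=1\quad(D-k<l\le D),\qquad\sum_j|b_j|\le e^{3k}(1+\eta)^{-D/2}\le e^{-\eta D/8}.$$

For total degree, let $\mathcal TQ(y)=\sum_jb_jQ(t_jy)$ and $q=(I-\mathcal T)P_a$. For coordinatewise degree, let $q=\prod_i(I-\mathcal T_i)P_a$, where $\mathcal T_i$ dilates only the $i$th variable. In both cases the monomials outside $\Pi_{D-k}$ cancel.

The difference $q-P_a$ is a linear combination of functions $P((1-a)\Lambda y)$, where $\Lambda$ is diagonal with entries in $[1,1+2\eta]$. The absolute values of the coefficients sum to at most $2^me^{-\eta D/8}$. Since $2\eta r_1=ar_0$,
$$(1-a)\Lambda Y\subset(1-a)Y+a\bar B(0,r_0)\subset Y.$$
Also, $(1-a)\Lambda$ has operator norm at most one. Each of these functions thus has norm at most $\|P\|$. □

**Lemma 6.3.** *Given $\beta\in(0,1]$ and $\kappa,M>0$, there is $\alpha\in(0,\beta)$ with the following property for every $d\geq1$. If a univariate polynomial $h$ of degree at most $Md$ satisfies*
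$$|h|\le1\ \text{ on }[-\beta,\beta],\qquad|h(a)|\le e^{-\kappa ad}\ \text{ for }a\in[\alpha,\beta],$$
*then $|h(0)|\le e^{-\alpha d}$.*

*Proof.* Choose $\rho\in(0,\pi/2)$ with $\frac{\kappa\beta}{2\pi^2}\log\frac{\pi}{2\rho}\ge M+1$, and put $\alpha=2\beta\rho/\pi$. The function $H(\zeta)=h(\beta\sin\zeta)$ is a trigonometric polynomial of degree at most $Md$. The Poisson inequality in each half-plane gives
$$\log|H(\zeta)|\le|\operatorname{Im}\zeta|\Big(Md+\frac1\pi\int_{\mathbb R}\frac{\log|H(t)|}{|t-\zeta|^2}\,dt\Big).$$
The integrand is nonpositive. For $t\in[\rho,\pi/2]$ and $|\zeta|=\rho$, we have $\log|H(t)|\le-2\kappa\beta td/\pi$ and $|t-\zeta|\le2t$. Hence $\log|H(\zeta)|\le-d\,|\operatorname{Im}\zeta|$ on the circle $|\zeta|=\rho$. Averaging over this circle gives $\log|H(0)|\le-2\rho d/\pi\le-\alpha d$. □

**Proof of Theorem 3.1.** Replacing $f$ by $-f$ preserves (2.1) and Assumptions A and B, and reverses paths. It is therefore enough to find an outgoing path. We may assume that $2\delta<\operatorname{dist}(\mathcal Y_*,\partial Y)$. All constants below depend only on $\delta$ and the data of the problem.

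Suppose that there is no outgoing δ-path over $\Theta_d$. Let $R$ be the set of endpoints of all δ-paths over $\Theta_d$ starting in the open δ-neighborhood of $\mathcal Y_*$. Then $R$ is open and contains that neighborhood. It lies in $Y$, at distance at least $\delta$ from $\partial Y$. For $(u,y)\in\Theta_d$, $|v-f(u,y)|<\delta$, and $t\ge0$,
$$z\in R\cap B(y,\delta),\quad z+tv\in B(y,\delta)\quad\Longrightarrow\quad z+tv\in R. \tag{6.1}$$
Define
$$\sigma(\phi)=\int_{U\times R}\mathcal A\phi\,d\gamma_d.$$
We shall show that $\sigma$ nearly vanishes on polynomials of degree somewhat *larger* than $d$.

*Step 1: there is little mass near $\partial R$.* Put $r=\delta/8$, $\ell=\operatorname{diam}Y$, and $Z=\{y\in Y:\operatorname{dist}(y,\partial R)\le r\}$. For $k\ge1$, take Landau's kernel
$$K_k(x)=N_k(1-|x|^2/\ell^2)^k,$$
normalized to have integral one over $B(0,\ell)$. Then $N_k\le Ck^{m/2}$. Let
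$$\chi_k(y)=\int_RK_k(y-x)\,dx\in\Pi_{2k}.$$

Fix $(u,y)\in\Theta_d$ and put $v=f(u,y)$. By (6.1), the distribution $\nu=\partial_v1_R$ is a nonnegative measure on $B(y,\delta)$. Choose a smooth function $0\le\zeta\le1$ supported in $B(0,\delta)$ and equal to one on $B(0,4r)$. Write $K_k=\zeta K_k+(1-\zeta)K_k$ and integrate by parts in the first term. This gives
$$\mathcal A\chi_k(u,y)\ge N_k\Big[(1-4r^2/\ell^2)^k\,\nu(B(y,2r))-Ck(1-16r^2/\ell^2)^k\Big]. \tag{6.2}$$

Suppose that $y\in Z$. Take $z\in\partial R$ with $|z-y|\le r$, and put $t=r/(\max|f|+\delta)$. The balls $B(z\pm tv,t\delta)$ lie in $B(z,r)$. Applying (6.1) to points of $R$ near $z$ shows that $B(z+tv,t\delta)\subset R$. The ball $B(z-tv,t\delta)$ misses $R$, since otherwise (6.1) would give $z\in R$. For a fixed smooth probability density $\varrho$ supported in $B(0,t\delta)$, it follows that
$$1=(1_R*\varrho)(z+tv)-(1_R*\varrho)(z-tv)\le2t\,(\max\varrho)\,\nu(B(z,r)).$$
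So $\nu(B(y,2r))$ is bounded below by a positive constant when $y\in Z$.

Take $k=\lfloor d/2\rfloor$ and integrate (6.2) against $\gamma_d$. The left side has integral zero. Hence, for some $c_0>0$,
$$\gamma_d(U\times Z)\le Ce^{-c_0d}. \tag{6.3}$$

*Step 2: an estimate below degree $d$.* If $y\in Y\setminus Z$, the ball $B(y,r)$ lies in $R$ or misses $R$. Since $\int_{B(0,r)}\nabla K_k=0$,
$$|\chi_k(y)-1_R(y)|+|\nabla\chi_k(y)|\le\int_{r\le|x|\le\ell}\big(K_k+|\nabla K_k|\big)\,dx\le Ce^{-c'k}$$
for some $c'>0$. On $Z$, the left side is at most $Ck^{1+m/2}$.

Let $q\in\Pi_j$ with $j\le d-2$, and take $k=\lfloor(d-j)/2\rfloor$. Then $\chi_kq\in\Pi_d$, so
$$\sigma(q)=\int\big[(1_R-\chi_k)\mathcal Aq-q\,\mathcal A\chi_k\big]\,d\gamma_d.$$
Together with (6.3), this gives $c_1\in(0,1]$ such that
$$|\sigma(q)|\le Ce^{-c_1(d-j)}\|q\|\qquad(q\in\Pi_j,\ j\le d). \tag{6.4}$$
The cases $j=d-1,d$ hold trivially.

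*Step 3: an estimate above degree $d$.* Apply Lemma 6.3 with
$$\beta=\delta/r_1,\qquad\kappa=c_1\vartheta/48,\qquad M=2m.$$
With the resulting $\alpha$, put $c=\vartheta\alpha/48$. Let $d<D\le(1+c)d$, and let $P\in\Pi_D$ satisfy $\|P\|\le1$.

The function $h(a)=\sigma(P_a)$ is a polynomial in $a$ of degree at most $2md$. For $|a|\le\beta$ we have $(1-a)R\subset Y$, so $|h(a)|\le C$.

For $\alpha\le a\le\beta$, take $q$ and $k$ from Lemma 6.2. Then $\|q\|\le1+2^m$ and, for large $d$,
$$d-(D-k)\ge\vartheta ad/24-1-cd\ge\vartheta ad/48-1\ge0.$$
Lemma 6.2 and (6.4) give $|h(a)|\le Ce^{-\kappa ad}$. Applying Lemma 6.3 to $h/C$, we obtain
$$|\sigma(P)|\le Ce^{-\alpha d}\|P\|\qquad(P\in\Pi_D). \tag{6.5}$$

*Step 4: comparison of values.* Let $Y'=\{y\in Y:\operatorname{dist}(y,\mathcal Y_*)\ge\delta\}$, so that $Y\setminus R\subset Y'$. By compactness and the definition of $\mathcal Y_*$, the limit LPP on $Y'$ is infeasible or has value greater than $G_*$. By (2.2) and polynomial approximation in $C^1$, there is a polynomial $p$, independent of $d$, with $g+\mathcal Ap\ge G_*$ on $U\times Y'$. For $d\ge\deg p$,
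$$\begin{aligned}
G_d&=\int_{U\times(Y\setminus R)}(g+\mathcal Ap)\,d\gamma_d+\int_{U\times R}(g+\mathcal A\psi_D)\,d\gamma_d+\sigma(p-\psi_D)\\
&\ge G_D-|\sigma(p-\psi_D)|.
\end{aligned}$$
Lemma 6.1 gives $\|p-\psi_D\|\le Ce^{\alpha d/2}$. By (6.5),
$$G_D-G_d\le Ce^{-\alpha d/2}\le e^{-cd}$$
for large $d$. This contradicts (3.1). □

**Proof of Theorem 3.4.** Assumptions B and C follow from the hypotheses.

*Step 1: compactness of the dual solutions.* Strong convexity gives
$$g+\mathcal A\psi_d-G_d\ge\lambda|u-u_d(y)|^2$$
with $\lambda>0$ independent of $d$. Integration along the optimal pair shows that $u_d(y_*(\cdot))\to u_*$ in $L^2$. By equicontinuity, the convergence is uniform.

Hence, on a small connected neighborhood $Q\subset\operatorname{int}Y$ of the orbit, $f_1$ is invertible and the $u_d$ eventually take values in a fixed compact subset of $\operatorname{int}U$. There,
$$f_1(y)^T\nabla\psi_d(y)=-g_u(u_d(y),y).$$
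So the gradients $\nabla\psi_d$ are locally bounded and equicontinuous on $Q$.

Suppose that convergence is not exponential. By Corollary 3.2, there are $d_j\to\infty$ and $\delta_j\to0$ with outgoing and incoming $\delta_j$-paths over $\Theta_{d_j}$. After passing to a subsequence and subtracting constants, $u_{d_j}\to\bar u$ locally uniformly and $\psi_{d_j}\to\psi$ in $C^1_{\rm loc}(Q)$. We have $g+\mathcal A\psi\ge G_*$ on $U\times Q$.

*Step 2: calibrated curves do not cross.* This step is the usual argument of weak KAM theory. Put $F(y)=f(\bar u(y),y)$. Call a solution of $\dot x=F(x)$ in $Q$ *calibrated* if $(g+\mathcal A\psi)(\bar u(x),x)=G_*$ along it. The optimal trajectory is calibrated.

A calibrated curve minimizes $\int g\,dt$ among admissible curves in $Q$ with the same endpoints and duration. Its control is interior to $U$. It therefore solves the Euler–Lagrange equation of
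$$\mathcal L(y,v)=g\big(f_1(y)^{-1}(v-f_0(y)),y\big).$$
Since $\mathcal L_{vv}$ is positive definite, this is a smooth second order differential equation. In particular, the optimal orbit is smooth. The velocity of a calibrated curve is the continuous function $F$ of its position. Thus calibrated curves that meet coincide for as long as both are defined, and those starting near the orbit follow it for a long time.

*Step 3: a crossing must occur.* Take tubular coordinates $(\theta,\xi)\in(\mathbb R/2\pi\mathbb Z)\times[-\rho,\rho]$ in $Q$, with $\xi=0$ on the orbit and $\xi>0$ outside it. Choose $\rho$ so small that $\dot\theta>0$ along $F$. Then choose $\rho'\in(0,\rho)$ so small that a calibrated curve starting at $\xi=\rho'$ must make more than one turn before reaching $|\xi|=\rho$.

For large $j$, each of our paths has a subarc crossing the annulus $\mathcal N=\{\rho'\le\xi\le\rho\}$. By (2.4) and (2.5), uniformly on these subarcs,
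$$\dot x-F(x)\to0,\qquad(g+\mathcal A\psi)(\bar u(x),x)\to G_*.$$
Their durations are bounded. Otherwise, the occupational measures of $(\bar u(x),x)$ would have a limit point in $W$ with cost $G_*$ and support in $U\times\mathcal N$, contrary to uniqueness.

In the limit we obtain two calibrated curves crossing $\mathcal N$, one outward and one inward. Trim them so that only their endpoints lie on $\partial\mathcal N$. Lifting $\theta$ to $\mathbb R$, write them respectively as graphs $\xi=h_i(\theta)$ over $[a_i,b_i]$, $i=1,2$. Since $b_1-a_1>2\pi$, we can choose the lifts so that $a_1<a_2<b_1$.

Then $h_1<h_2$ at $a_2$, and $h_1>h_2$ at $\min(b_1,b_2)$. The curves thus meet inside $\mathcal N$. By Step 2 they coincide from that point on, yet they leave $\mathcal N$ through different boundary components. This is a contradiction. □

## 7. Proofs for section 4

**Proof of Proposition 4.1.** Let $\varepsilon_d(\varphi)$ be the gap $G_*-G_d$ for the cost $g+\mathcal A\varphi$. It is continuous in $\varphi$. It suffices to show that each closed set
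$$\mathcal Z_k=\{\varphi:\ \varepsilon_d(\varphi)\le e^{-\sqrt d}\text{ for all }d\ge k\}$$
has empty interior. Suppose that $\mathcal Z_k$ contains $\varphi+h$ for all smooth $h$ with $\|h\|_{C^s}\le\eta$.

Let $\psi,\tilde\psi\in\Pi_d$ be dual solutions for $\varphi$ and $\varphi+h$, where $d\ge k$. Their nonnegative slacks have integrals at most $Te^{-\sqrt d}$ over one period $T$ of the optimal pair. The two optimal values differ by at most $e^{-\sqrt d}$. Subtracting the slacks shows that the oscillation of $h+\tilde\psi-\psi$ on the orbit is at most $3Te^{-\sqrt d}$. So, on the orbit, $h$ is within this distance of an element of $\Pi_d$.

Put $N=\dim\Pi_d+1=O(d^m)$. The orbit is connected and is not a point, so it contains $N$ points $y_j$ at mutual distances at least $c/N$. Choose $\lambda_j$ with $\sum|\lambda_j|=1$ and $\sum\lambda_jq(y_j)=0$ for all $q\in\Pi_d$. A sum of disjoint bumps gives $h$ with $\|h\|_{C^s}\le\eta$ and $h(y_j)=c'N^{-s}\operatorname{sign}\lambda_j$, where $c'>0$ does not depend on $d$. Thus $c'N^{-s}\le3Te^{-\sqrt d}$, which is false for large $d$. □

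**Proof of Proposition 4.2.** Suppose that $G_*-G_d\le e^{-bd}$ for large $d$. Let $y^i$ be the analytic solution with control $u^i$ and $y^i(0)=y_*(0)$, and put $z^i=(u^i,y^i)$. Let $U'$ be a cube containing $U$ in its interior. Decrease $t_0$ so that the $z^i$ are analytic on $[-t_0,t_0]$ and take values in the interior of $U'\times Y$.

The slack $S_d=g+\mathcal A\psi_d-G_d$ is a polynomial of degree $O(d)$, nonnegative on $U\times Y$. By Lemma 6.1 and Markov's inequality, it and its derivatives up to order two are bounded on $U'\times Y$ by some $M_d=e^{o(d)}$, $M_d\ge1$.

The integral of $S_d$ over one optimal period is $O(e^{-bd})$. Along each arc, $S_d$ is nonnegative and $CM_d$-Lipschitz. Therefore
$$S_d(z^1(t))=O(e^{-bd/3})\ \text{ on }[-t_0,0],\qquad S_d(z^2(t))=O(e^{-bd/3})\ \text{ on }[0,t_0]. \tag{7.1}$$
For small $\tau>0$, the arc $z^1([-2\tau,-\tau])$ is interior to $U\times Y$. On it, nonnegativity and Taylor's formula give $|\nabla S_d|^2\le C_\tau M_dS_d$. Hence $\nabla S_d=O(e^{-bd/7})$ on this arc.

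We now continue these estimates past the junction. Consider the complex disc $|t|<3\tau$ slit along $[-2\tau,-\tau]$. At points of $[0,\tau]$, the slit has harmonic measure at least some $\omega>0$ independent of $\tau$. Apply the Bernstein–Walsh inequality in each variable on a cube about $z^1(0)$. For $\tau$ small enough, it shows that $S_d(z^1(t))$ and $\nabla S_d(z^1(t))$ are $O(e^{\omega bd/14})$ on the disc. The two-constants theorem then gives
$$|S_d(z^1(t))|+|\nabla S_d(z^1(t))|=O(e^{-\omega bd/14})\qquad(0\le t\le\tau). \tag{7.2}$$

For some integer $k\ge0$, $|u^2-u^1|$ is of exact order $t^k$ as $t\downarrow0$. Gronwall's inequality gives $|y^2-y^1|=O(t^{k+1})$. Also, $(S_d)_{uu}=g_{uu}$ is uniformly positive definite near $U\times Y$. By Taylor's formula, for small $t>0$,
$$S_d(z^2)-S_d(z^1)-\nabla S_d(z^1)^T(z^2-z^1)\ge t^{2k}(c-CM_dt)$$
with $c>0$. Take $t=c'/M_d$ with $c'>0$ small. The right side is at least $e^{-o(d)}$, whereas the left side is exponentially small by (7.1) and (7.2). This is a contradiction. □
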